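# Notes on a Normal Form for 2-Layer ReLU-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petzka, Trimmel and Sminchisescu showed that an irreducible two-layer ReLU network is determined by its function, up to permuting, rescaling and flipping neurons. The earlier proofs known to us study how the function bends across each neuron's hyperplane. We give a proof that needs neither derivatives nor the geometry of these hyperplanes. We flip and rescale the neurons until all pre-activations equal $-1$ at one common input. A neuron with the longest weight vector can then be activated on its own, and one evaluation finishes the argument.

## 1 Introduction

Let $f_{\mathbf W}(\mathbf x)=\sum_j v_j(\mathsf n_j(\mathbf x))_++c$ be the function computed by a two-layer network with weights $\mathbf W$, where the pre-activations $\mathsf n_j:\mathbb R^d\to\mathbb R$ are affine and $(t)_+=\max\{t,0\}$. Many choices of $\mathbf W$ give the same function. We use the vocabulary of [2, 7] for the passage between them.

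**Definition 1.** *An equioutput transformation is a change of weights that preserves the network function.*

There are two familiar examples.

(1) $\pi$: Reorder the hidden neurons.

(2) $\rho_\lambda$: For one neuron and some $\lambda>0$, replace $(v_j,\mathsf n_j)$ by $(v_j/\lambda,\lambda\mathsf n_j)$.

How much is missing from this list? Sussmann [10] answered the corresponding question for $\tanh$ networks. For ReLU networks, the main theorem of Petzka et al. [7] says that, once redundant neurons are removed, only one further transformation is needed. It reverses the sign of a pre-activation and compensates with an affine term.

This note gives a simpler proof of that theorem at full strength, for any input dimension and any widths, with no genericity assumption. The complete proof is Appendix A. It uses no lemma and no cited result.

## 2 Arguments by non-differentiability

The proof in [7] has three parts. One lemma shows that neurons active on the same half-space have proportional weights. A second shows that neurons with different zero hyperplanes are linearly independent, by comparing the two sides of each hyperplane. An induction then pairs the neurons of the two networks.

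The shortest earlier treatment we know is due to Dereich and Kassing. They fix one vector from each pair $\pm\mathbf u$ of unit vectors, call it positive, and obtain the following.

**Lemma** [3, Lemma 3.1(i)]. *The function of a two-layer ReLU network is an affine function plus a sum $\sum_j\Delta_j(\mathbf u_j\cdot\mathbf x-o_j)_+$, with positive unit vectors $\mathbf u_j$, distinct pairs $(\mathbf u_j,o_j)$ and $\Delta_j\ne0$. This expression is unique up to the order of the terms.*

Their uniqueness argument takes only a few lines, because it states without proof that the function is non-differentiable exactly on the hyperplanes and that its gradient jumps there by $\Delta_j\mathbf u_j$. A complete proof along this route needs the following steps.

(K1) Normalize the equation of each hyperplane, and check that different normalized equations define different hyperplanes.

(K2) Deduce that each hyperplane contains a point lying on none of the others.

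(K3) Near that point, show that the other neurons are affine, and compute the jump of the gradient.

The same mechanism underlies the canonical forms in [1, 9], the classification in [8], and the independence results in [6, 11]. A version with distributions appears in [5]. See also [4, Theorem 2.1] for linear independence of ReLU neurons.

Our proof drops the check in (K1), since it never recovers an equation from its hyperplane. In place of (K2), it needs only one input at which no pre-activation vanishes. In place of (K3), it evaluates the networks at an explicit point. The only added ingredient is the choice of a longest vector, together with the inequality $\|\mathbf u-\mathbf w\|^2>0$ for $\mathbf u\neq\mathbf w$.

The individual ideas are not new. Describing a hyperplane by $\mathbf w\cdot\mathbf y=1$ is classical polarity, and it is standard that a longest vector of a finite set is an exposed point of its convex hull. Neurons are oriented away from the origin in the spherical canonical form of [9]. Zhang et al. [12] activate neurons one at a time to interpolate data, choosing neurons for given inputs where we choose an input for given neurons. We have not seen these ideas combined to prove the theorem.

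## 3 Two-layer ReLU regression networks

We work in the setting of [7], where a network is first simplified by three reductions.

(R1) Delete each neuron with zero outgoing weight or constant pre-activation, and add its contribution to the output bias.

(R2) Merge neurons whose pre-activations are positive multiples of each other.

(R3) Rewrite two neurons whose pre-activations are negative multiples of each other as one neuron plus an affine function. Collect these affine functions and the output bias in one *linear neuron* $\mathsf N$.

As in [7], the result is recorded in the following form.

**Definition 2.** *An (R1,R2,R3)-irreducible network is given by*

$$f_{\mathbf W}(\mathbf x)=\sum_{j=1}^{m}v_j(\mathsf n_j(\mathbf x))_++\mathsf N(\mathbf x),$$

*where $m\geq 0$, all $v_j$ are non-zero, $\mathsf N$ is affine, and the $\mathsf n_j$ are non-constant affine functions with pairwise different zero hyperplanes.*

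The identity $(t)_+=(-t)_++t$ gives the third equioutput transformation.

(3) $\psi_-^J$: For each $j$ in an index set $J$, add $v_j\mathsf n_j$ to $\mathsf N$ and then replace $\mathsf n_j$ by $-\mathsf n_j$. We say that these neurons are *flipped*.

All three transformations preserve the zero hyperplanes and the conditions of Definition 2. Each has an inverse of the same kind: $\rho_{1/\lambda}$ undoes $\rho_\lambda$, and $\psi_-^J$ undoes itself.

**Definition 3.** *A network is in normal form at $\mathbf p\in\mathbb R^d$ if $\mathsf n_j(\mathbf p)=-1$ for all $j$.*

This one condition fixes both the sign and the scale of every neuron. It also makes all neurons inactive near $\mathbf p$, so that the network function there is $\mathsf N$.

**Example 1.** *The networks $(x)_++(y)_++(-x-y)_+$ and $(-x)_++(-y)_++(x+y)_+$ from [7, Appendix D] compute the same function. Take $\mathbf p=(1,1)$. Flip the first two neurons of the first network and the last neuron of the second, and rescale. Both networks become*

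$$(-x)_++(-y)_++2\left(-\tfrac{x+y}{2}\right)_++(x+y).$$

Appendix A shows that the two normal forms always coincide up to order. This gives the main theorem.

**Theorem 1** ([7, Theorem 1]). *Suppose that two (R1,R2,R3)-irreducible networks satisfy $f_{\mathbf W_1}(\mathbf x)=f_{\mathbf W_2}(\mathbf x)$ for every $\mathbf x\in\mathbb R^d$. Then a composition of transformations $\pi$, $\rho_\lambda$ and $\psi_-^J$ takes $\mathbf W_1$ to $\mathbf W_2$.*

The second theorem of [7] follows much as it does there. A rescaling preserves the product $v_j\mathsf n_j$, while a flip adds this product to $\mathsf N$ and reverses its sign. A composition therefore changes $\mathsf N$ by $\sum_{j\in J}v_j\mathsf n_j$, where $J$ indexes the neurons of $\mathbf W_1$ that are flipped an odd number of times. If $J$ is empty, the composition only rescales and reorders. If both linear neurons are constant, so is this sum, and we obtain the following.

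**Theorem 2** ([7, Theorem 2]). *In Theorem 1, assume also that both linear neurons are constant, and that $\sum_{j\in J}v_j\mathsf n_j$ is non-constant for every non-empty set $J$ of neurons of $\mathbf W_1$. Then $\pi$ and $\rho_\lambda$ suffice to take $\mathbf W_1$ to $\mathbf W_2$.*

**LeakyReLUs.** The extension noted in [7] also follows. Let $\sigma_\mu(t)=(1-\mu)(t)_++\mu t$ with $\mu\ne1$. A $\sigma_\mu$-network becomes a ReLU network with the same function if we add $\mu\sum_jv_j\mathsf n_j$ to $\mathsf N$ and then multiply each $v_j$ by $1-\mu$. This correspondence is bijective and commutes with $\pi$ and $\rho_\lambda$. Under it, the ReLU flip corresponds to the flip that adds $(1+\mu)v_j\mathsf n_j$ to $\mathsf N$. Hence Theorem 1 holds for $\sigma_\mu$ with this flip.

## 4 Conclusion

Normalizing all neurons at one input reduces the symmetry theorem to choosing a longest weight vector and evaluating once. The proof applies unchanged to several outputs, with non-zero vectors $v_j$. After normalization, it uses only that the activation vanishes for $t\le0$ and is non-zero for $t>0$. Some smooth functions share this property, so the kink of the ReLU plays no part in the uniqueness of the normal form.

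## References

[1] Devanshu Agrawal and James Ostrowski. A classification of $G$-invariant shallow neural networks. *arXiv:2205.09219*, 2022.

[2] An Mei Chen, Haw-minn Lu, and Robert Hecht-Nielsen. On the geometry of feedforward neural network error surfaces. *Neural Computation*, 5(6):910–927, 1993.

[3] Steffen Dereich and Sebastian Kassing. On minimal representations of shallow ReLU networks. *arXiv:2108.05643*, 2021.

[4] Juncai He, Lin Li, Jinchao Xu, and Chunyue Zheng. ReLU deep neural networks and linear finite elements. *arXiv:1807.03973*, 2018.

[5] Kaibo Hu, Jindong Wang, and Jinchao Xu. ReLU$^k$ neural de Rham complexes. *arXiv:2607.22478*, 2026.

[6] Philipp Petersen, Mones Raslan, and Felix Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *arXiv:1806.08459*, 2018.

[7] Henning Petzka, Martin Trimmel, and Cristian Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. In *Proceedings of the Northern Lights Deep Learning Workshop*, 2020. doi:10.7557/18.5150.

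[8] Pranavkrishnan Ramakrishnan. A complete symmetry classification of shallow ReLU networks. *arXiv:2604.14037*, 2026.

[9] Yitzchak Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. *arXiv:2607.07778*, 2026.

[10] Héctor J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5(4):589–593, 1992.

[11] Yuandong Tian. Student specialization in deep ReLU networks with finite width and input dimension. *arXiv:1909.13458*, 2019.

[12] Chiyuan Zhang, Samy Bengio, Moritz Hardt, Benjamin Recht, and Oriol Vinyals. Understanding deep learning requires rethinking generalization. In *International Conference on Learning Representations*, 2017.

## A Proof of Theorem 1

*Proof.* Choose $\mathbf p$ at which no pre-activation of either network vanishes. This is possible because their product is a non-zero polynomial. Flip each neuron with $\mathsf n(\mathbf p)>0$, and rescale every neuron with $\lambda=1/|\mathsf n(\mathbf p)|$. These steps are invertible, so it suffices to show that the resulting networks agree up to the order of their neurons.

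Each pre-activation now has the form $\mathsf n(\mathbf p+\mathbf y)=\mathbf u\cdot\mathbf y-1$ with $\mathbf u\neq\mathbf 0$. Within one network the vectors $\mathbf u$ are distinct, because the zero hyperplanes are. Let $v_i(\mathbf u)$ be the outgoing weight of the neuron with vector $\mathbf u$ in network $i$, or $0$ if there is no such neuron. Then

$$f_{\mathbf W_i}(\mathbf p+\mathbf y)=\mathsf N_i(\mathbf p+\mathbf y)+\sum_{\mathbf u}v_i(\mathbf u)\,(\mathbf u\cdot\mathbf y-1)_+ .$$

Both sums vanish for small $\mathbf y$, so the affine functions $\mathsf N_1$ and $\mathsf N_2$ agree near $\mathbf p$, and hence everywhere. With $a=v_1-v_2$, this leaves

$$\sum_{\mathbf u}a(\mathbf u)\,(\mathbf u\cdot\mathbf y-1)_+=0\qquad\text{for all }\mathbf y. \tag{1}$$

Suppose $a\ne0$, and let $\mathbf w$ be a longest vector with $a(\mathbf w)\ne0$. Each of the finitely many other vectors $\mathbf u$ with $a(\mathbf u)\neq0$ satisfies $\|\mathbf u-\mathbf w\|^2>0$, and so

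$$\mathbf u\cdot\mathbf w<\tfrac12\left(\|\mathbf u\|^2+\|\mathbf w\|^2\right)\le\|\mathbf w\|^2 .$$

Put $\mathbf y=(1+\epsilon)\,\mathbf w/\|\mathbf w\|^2$. For small $\epsilon>0$, all these $\mathbf u$ have $\mathbf u\cdot\mathbf y<1$, while $\mathbf w\cdot\mathbf y=1+\epsilon$. Thus (1) reads $\epsilon\,a(\mathbf w)=0$, a contradiction.

Hence $v_1=v_2$. Since outgoing weights are non-zero, the two networks have the same neurons with the same outgoing weights. As also $\mathsf N_1=\mathsf N_2$, they differ by a permutation $\pi$. $\square$
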